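# A sharp smoothness threshold for primal reformulations of bilevel problems with linear upper objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel problems with a unique and continuous lower-level response, at least three upper-level variables and a linear upper objective are considered. For every $\alpha<1$, uniform approximations of the response of class $C^{1,\alpha}$ are constructed, independently of the objective. Away from the boundary of the leader's feasible set, each local solution of the resulting one-level problem is close to a local solution of the bilevel problem with a nearby objective. For semialgebraic data and almost every linear objective, interior limits of local solutions are therefore local solutions, with no uniform radius of optimality being required. The range of exponents is optimal: by an argument of Kuiper, such approximations of class $C^{1,1}$ need not exist, even for a box-constrained quadratic follower. The construction uses the response itself, so it is an existence result rather than a numerical method.

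**Keywords** Bilevel optimization · Local solutions · Smoothing · Maximum principle

**Mathematics Subject Classification** 90C30 · 90C26 · 35B50

## 1 Introduction

In a *bilevel problem*, a leader selects $x\in\mathbb R^n$ and a follower answers with a solution $y(x)\in\mathbb R^m$ of a second optimization problem. Most methods replace the follower by constraints and then search for a local solution of the one-level problem so obtained. The replacement may create local solutions that mean nothing for the original problem. For the KKT reformulation, this is caused by the multipliers [4,7]. Penalized gap functions also create such points [20].

Helou, Santos and Simões [11] avoid multipliers by means of an approximate, nonsmooth system of equations in $(x,y)$, built from the lower level alone. They prove that limits of its local solutions are local solutions of the bilevel problem, provided that local optimality holds on balls of a *common radius* [11, Theorem 3]. For their reformulation this proviso cannot be dropped, even for linear objectives (Sect. 4.1). We ask whether another primal reformulation can do without it, and how smooth that reformulation can be.

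Our main contribution is a construction. For $n\ge3$, any continuous response and any $\alpha<1$, we obtain reformulations $y=G(x)$ with $G\in C^{1,\alpha}$ that have no spurious interior local solutions, up to a prescribed tolerance, for all linear objectives at once (Theorem 1). As a second contribution, we deduce a convergence theorem without the common radius (Theorem 2). Lastly, we verify that $\alpha=1$ is impossible in general (Theorem 3).

Smoothing of the lower level is widely used; see [12] for a recent barrier scheme. The classical results on limits of local solutions of smoothed or relaxed problems assume linear independence of the active gradients of the complementarity system [8,18]. We assume nothing of this kind.

The closest earlier work is geometric. A manifold has the *two-piece property* when almost every linear function has only one local minimizer on it. Kuiper proved that a closed smooth $n$-manifold with this property spans at most $n(n+3)/2$ dimensions [3,14]. Banchoff showed that polyhedral spheres of dimension $n\ge3$ obey no such bound [2]. Brehm and Kühnel smoothed polyhedral surfaces in $\mathbb R^3$ with convergence of the absolute curvature [6]. We know of no result for the classes between Lipschitz and twice differentiable. Theorem 1 shows that, for the approximation problem, Kuiper's obstruction disappears in every class $C^{1,\alpha}$ with $\alpha<1$.

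The map $G$ solves an elliptic equation outside a totally disconnected compact set, so the maximum principle confines all local minimizers to that set. Several ingredients are borrowed: operators for which a single point supports a boundary value [9], the replacement of a region by many small holes [17], the binary splitting of measures used for laminates [15], and iteration over scales in the spirit of Nash [16].

**ROADMAP** Section 2 fixes the setting and the tools. Section 3 contains the construction and its analysis. Section 4 gives examples that delimit the results, and Sect. 5 concludes.

**NOTATION** The norm $\|\cdot\|$ is Euclidean, $B(p,r)$ is an open ball, $B_r=B(0,r)$, and $e_1$ is the first unit vector of $\mathbb R^m$. Objectives are vectors $c=(a,b)\in\mathbb R^n\times\mathbb R^m$, and $\mathbb S$ is their unit sphere. For a map $v$, we put $\Phi_v(x)=(x,v(x))$ and call $c\cdot\Phi_v(x)$ the *height* of $x$. The modulus of continuity of $v$ is $\omega_v$. To *blend $w$ into $v$ on $B(p,t)$* is to form $\chi w+(1-\chi)v$, where $0\le\chi\le1$ is smooth, equals one on $B(p,t)$ and vanishes outside $B(p,2t)$.

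## 2 Preliminaries

Let $X\subset\mathbb R^n$, $n\ge3$, be the compact feasible set of the leader. We assume only that the follower has a unique response $y(x)$, continuous on $X$. This holds under the hypotheses of [11, Theorem 3]. We compare

$$\min\ a\cdot x+b\cdot y\quad\text{s.t.}\quad x\in X,\ \ y=y(x)\tag{P-bilevel}$$

with the problem $(P_G)$ in which the last constraint is $y=G(x)$.

**Definition 1** A map $G$ is *$\varepsilon$-faithful* if $\|G-y\|\le\varepsilon$ on $X$ and the following holds. Whenever $c\in\mathbb S$, $B(x,\varepsilon)\subset X$ and $x$ locally minimizes $c\cdot\Phi_G$, there are $\bar c\in\mathbb S$ and a local minimizer $p$ of $\bar c\cdot\Phi_y$ with $\|p-x\|<\varepsilon$ and $\|\bar c-c\|<\varepsilon$.

**A model singularity.** Take $m-1$ linearly independent spherical harmonics of a common degree, so large that their eigenvalue satisfies $\Lambda\ge6(n-1)$. Collect them in a vector $Y$, scaled so that $\|Y\|\le1$. Put

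$$\psi(t)=\frac{2}{(1+t)[\Lambda(1+t)-(n-1)(2+t)]},\qquad \varphi(t)=\int_0^t\exp\Big(\int_s^\infty\frac{(n-1)\psi(z)}{z}\,dz\Big)ds .$$

Since $0<(n-1)\psi(t)\le\frac12(1+t)^{-2}$, the function $\varphi$ is finite and increasing, $\varphi(t)\ge t$, and $\varphi(t)/t\to1$ as $t\to\infty$. With $t=\|\xi\|$ and $\hat\xi=\xi/t$, define

$$A_0(\xi)=\hat\xi\hat\xi^T+\psi(t)(I-\hat\xi\hat\xi^T),\qquad H(\xi)=\Big(\varphi(t),\ \frac{t^2}{1+t}Y(\hat\xi)\Big),\qquad H(0)=0.$$

In polar coordinates, $\operatorname{tr}(A_0D^2u)=u_{tt}+\psi\,[(n-1)u_t/t+\Delta_{S^{n-1}}u/t^2]$. Substitution shows that this vanishes for each component of $H$.

On a sphere about the origin, $c\cdot\Phi_H$ is the constant $(b\cdot e_1)\varphi(t)$ plus a combination of independent functions of mean zero. Its minimum is thus negative if $c\in\mathbb S$ and $b\cdot e_1\le0$. By compactness, there are $\beta,\delta\in(0,1)$ such that

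$$c\in\mathbb S,\quad b\cdot e_1\le\beta,\quad t\in\{1,5\}\quad\Longrightarrow\quad\min_{\|\xi\|=t}c\cdot\Phi_H(\xi)\le-5\delta.\tag{1}$$

**Fields and solutions.** Let $U$ be an open ball and $Z\subset U$ a finite set. A *field with poles $Z$* is a bounded, uniformly positive definite, symmetric matrix function $A\in C^\infty(\bar U\setminus Z)$ that has the form $A_0((x-p)/\lambda)$, for some $\lambda>0$, near each $p\in Z$. A *solution* is a continuous map on $\bar U$ whose components satisfy

$$\operatorname{tr}(AD^2u)=0\tag{2}$$

in $U\setminus Z$. Affine maps are always solutions.

We use the maximum principles, interior estimates and Perron's method as in [10, Chaps. 3 and 6]. Since $\varphi(\|x-p\|/\lambda)$ is a barrier at a pole, continuous values prescribed on $\partial U\cup Z$ determine exactly one solution. Comparison arguments for a vector map are applied to its scalar projections. We also use two classical facts about (2) where $A$ is smooth:

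- Relatively closed subsets of a line have zero capacity, because $n\ge3$, and are removable for bounded solutions [19].
- On a connected open set, a solution that is constant near one point is constant [1].

**Frames.** A *frame* $(p,\lambda,\ell,M)$ consists of a point, a radius, an affine map $\ell$ and an invertible matrix $M$. In this frame a field reads $A(p+\lambda\xi)$, and a map $u$ reads

$$\lambda^{-1}M^{-1}(u-\ell)(p+\lambda\xi).$$

Solutions remain solutions, and the objective $(a,b)$ becomes $(a+D\ell^Tb,\ M^Tb)$.

For a unit vector $\bar b$ and $\kappa\ge1$, let $N_\kappa(\bar b)=O\operatorname{diag}(1,\kappa,\dots,\kappa)$, where $O$ is orthogonal and $Oe_1=\bar b$. This matrix has norm at most $\kappa$, and its inverse has norm one. With $\mathcal B=\{b\ne0: b\cdot e_1\ge\beta\|b\|/2\}$, we have

$$N_\kappa(\bar b)^Tb\in\mathcal B\quad\Longrightarrow\quad\big\|b/\|b\|-\bar b\big\|\le 2/(\beta\kappa).\tag{3}$$

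## 3 A construction and its theoretical analysis

The procedure is outlined in Construction 1. Its constants and its finitely many *blocks* are specified after Proposition 1.

---

**Construction 1**

**Step 0.** Approximate $y$ by a solution $G_0$ that resembles $H$, in a suitable frame, at each pole. Set $j=0$.

**Step 1.** Around each pole of $G_j$, insert a block that matches $G_j$. This replaces the pole by several smaller and flatter ones.

**Step 2.** Let $G_{j+1}$ be the solution for the new field, with the values at the poles given by the blocks.

**Step 3.** Increase $j$ by one and return to Step 1.

---

We need one tool for creating poles and another for removing them. The first says that sufficiently many poles can impose any continuous values.

**Lemma 1** *Let $A$ be a field with poles $Z$, let $W'\subset U\setminus Z$ be compact, and let $v\in C(\bar U;\mathbb R^m)$ satisfy (2) in $U\setminus(Z\cup W')$. Given $\eta>0$, one can modify $A$ and add poles, within distance $\eta$ of $W'$, so that the solution $u$ equal to $v$ on $\partial U$ and at all poles satisfies $\|u-v\|\le\eta$.*

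**Proof** Fix a small $t>0$ and let $s\ll t$. For each $p\in s\mathbb Z^n$ within distance $t$ of $W'$, blend $A_0((x-p)/s)$ into $A$ on $B(p,s/8)$. The ellipticity bounds do not depend on $s$. Hence, for a fixed large $K$, every function $\|x-z\|^{-K}$ is a subsolution away from $z$.

For $q\in W'$, let $w$ be the solution on $B(q,2t)$ that equals one on the boundary and zero at the poles. Let $p\in B(q,t)$ be a pole. Compare $w$ with a multiple of $\varphi(\|x-p\|/s)$ on $B(p,s/8)$, and then use $\|x-p\|^{-K}$ outside $B(p,s/16)$. This gives

$$\sup_{B(p,\sqrt n s)}w\le k\sup_{B(p,2\sqrt n s)}w,$$

with $k<1$ independent of $s$. By iteration, $w\to0$ uniformly on $B(q,t')$ as $s\to0$, for each $t'<t$. Comparison with $\|x-q\|^{-K}$ outside that ball, followed by $t'\uparrow t$, gives $\sup_{B(q,t+s)}w\to0$, uniformly in $q$.

Now $\|u-v(q)\|\le\omega_v(2t)+2w\max\|v\|$ on $B(q,2t)$. So $\|u-v\|\le\eta$ within distance $t+s$ of $W'$, if $t$ and then $s$ are small. Elsewhere $u-v$ solves (2), and the maximum principle extends the bound. $\square$

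To remove a pole, we first trade its prescribed value for an averaging condition. In a *linked problem*, values are prescribed on $\partial U$ and at some poles, while each remaining pole $p$ carries a condition

$$u(p)=\sum_{i=1}^J\pi_iu(z_i),\qquad \pi_i>0,\quad\sum\pi_i=1,\quad\sum\pi_iz_i=p,$$

with *targets* $z_i\in U\setminus Z$. A maximum attained at such a pole is attained at a target. By the strong maximum principle, solutions are therefore bounded by the prescribed values. Consequently, the finite linear system for the unknown pole values has a unique solution, which depends continuously on the targets.

**Lemma 2** *In a linked problem, let $\sigma=[z_1,z_2]$, $z_1\ne z_2$, join two targets of $p$ and contain no other target of any pole. Consider one of the following changes:*

- *if $J\ge3$ and $\sigma\cap Z=\emptyset$, replace $z_1,z_2$ by their weighted mean, with weight $\pi_1+\pi_2$;*
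- *if $J=2$ and $\sigma\cap Z=\{p\}$, delete the pole $p$ and its condition.*

*Then there are fields $A_h$ for the new problem, equal to $A$ at distance more than $3h$ from $\sigma$, whose solutions $u_h$ converge to the old solution as $h\to0$, uniformly on compact subsets of $\bar U\setminus\sigma$.*

**Proof** Use orthonormal coordinates $(t,x')$ with $\sigma=[0,l]\times\{0\}$. Let $e$ be the direction of $\sigma$ and $s=\|x'\|$. Take a cutoff $\chi$ equal to one on $\{0\le t\le l,\ s\le h\}$ and supported in

$$T_h=\{-h\le t\le l+h,\ s\le h+h^2\}.$$

Put $A_h=(1-\chi)A+\chi(ee^T+\iota I)$, with $\iota>0$ to be chosen.

Let $\Psi(x')\ge0$ be a $C^2$ function that equals $h+2(1-(h/s)^K)$ for $s\ge h$ and is at most $h$ for $s\le h$. The $x'$-block of $A_h$ has an ellipticity ratio bounded independently of $h$ and $\iota$. For a fixed large $K\ge1$, the function $\Psi$ is therefore a supersolution where $s\ge h$. We can then choose $\iota$ so small that $\Psi+ht(l-t)$ is a supersolution in the whole cylinder $C_h=\{0\le t\le l,\ s\le2h\}$.

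The $u_h$ are uniformly bounded. By interior estimates and barriers, any sequence $h\to0$ has a subsequence along which they converge, locally uniformly on $\bar U\setminus\sigma$. By removability, the limit $\tilde u$ extends to a bounded map satisfying (2) in $U\setminus Z$. Let $L$ be the affine function of $t$ that interpolates $\tilde u(z_1)$ and $\tilde u(z_2)$. We claim that

$$\sup_{T_h}\|u_h-L\|\to0.\tag{4}$$

Given $g>0$, there is $C$ with $\|\tilde u-\tilde u(z_1)\|\le g+C\|x-z_1\|$. For small $d>0$, apply the maximum principle in the cylinder $\{-d\le t\le l+d,\ s\le d\}$, with an affine comparison function. It gives

$$\|u_h-\tilde u(z_1)\|\le g+C(t+3d)+o(1)$$

there. Since $g$ and then $d$ are arbitrary, $u_h(x_h)\to\tilde u(z_1)$ whenever $x_h\to z_1$. The same holds at $z_2$.

Thus $u_h-L$ is $o(1)$ near the ends of $C_h$ and bounded on its side, where $\Psi\ge1$. Hence $\|u_h-L\|\le o(1)+C'(\Psi+ht(l-t))$ in $C_h$. As $\Psi=O(h)$ on $T_h$, (4) follows.

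If $J\ge3$, (4) shows that $\tilde u$ satisfies the old condition at $p$. If $J=2$, compare $u_h-L(p)$ with the barrier at $p$ on $B(p,d)\setminus T_h$. In the limit,

$$\|\tilde u(x)-L(p)\|\le O(d)+C_d\,\varphi(\|x-p\|/\lambda)$$

for each small $d$. So $\tilde u$ is continuous at $p$ with value $L(p)$, which is again the old condition. The other conditions pass to the limit directly, and uniqueness identifies $\tilde u$. $\square$

Repeated use of this lemma removes the poles at which every objective can be decreased.

**Lemma 3** *Let $u$ be a solution with poles $Z$, and let $Z_0\subset Z$. For each $p\in Z_0$, let $T_p\subset U$ be finite, with $\Phi_u(p)\in\operatorname{int}\operatorname{conv}\Phi_u(T_p)$. Let $O_p\subset U$ be an open set containing the segments $[p,z]$, $z\in T_p$. Given $\eta>0$, there are disjoint open sets $V_p\subset O_p$ and a field with poles $Z\setminus Z_0$, none of them in a set $V_p$, with the following property. Outside $\bigcup V_p$, the field is unchanged, and the solution with the old values on $\partial U\cup(Z\setminus Z_0)$ is within $\eta$ of $u$.*

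**Proof** After a small displacement, $T_p$ avoids $Z$. For $z_1\notin Z$ close to $p$, write $2\Phi_u(p)-\Phi_u(z_1)$ as a convex combination of $\Phi_u(T_p)$ with positive weights. List first $z_1$, with weight $1/2$. Then list $T_p$ a large number $k$ of times, with its weights divided by $2k$. This defines a linked problem solved by $u$.

Let $\bar z_i$ be the weighted mean of the first $i$ targets, so that $\bar z_J=p$. All $\bar z_i$ are within $\|z_1-p\|+O(1/k)$ of $p$. So the chain of segments $[\bar z_{i-1},z_i]$, $2\le i\le J$, lies in $O_p$.

With the weights fixed, $\bar z_1,\dots,\bar z_{J-1}$ can be moved independently, and they determine the targets. The $i$th segment lies on the line through $\bar z_{i-1}$ and $\bar z_i$. Since $n\ge3$, a small generic displacement ensures that:

- chains of different poles are disjoint;
- no segment is degenerate or contains a later target of its own chain;
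- no segment contains a pole, except that the last segment of the chain of $p$ contains $p$.

The solution changes arbitrarily little under this displacement. Take disjoint thin neighborhoods $V_p$ of the chains, and apply Lemma 2 to their segments in order, each time with $h$ small enough. $\square$

The next result places poles only where a map has local minimizers. For a closed ball $W$ and $r>0$, let

$$\mathcal K(v)=\{(p,c)\in W\times\mathbb S:\ p\text{ minimizes }c\cdot\Phi_v\text{ on }\bar B(p,r)\}.$$

This set is compact, and $b\ne0$ on it. We denote by $W^+$ the closed $2r$-neighborhood of $W$. The essential point below is that the radius $\lambda$ is *proportional* to the slope $\theta$ and does not depend on the accuracy $\eta$. This is what yields every exponent $\alpha<1$.

**Proposition 1** *Let $W^+\subset U$, let $A$ be a field without poles, and let $\mathcal V\subset C(\bar U;\mathbb R^m)$ be a compact set of maps satisfying (2) in $U\setminus W$. Given $\kappa,R\ge1$ and $\gamma>0$, there is $\mu\in(0,1)$ with the following property. For all $\theta\in(0,\mu]$, $\eta>0$ and $v\in\mathcal V$, there are a field and a solution $u$, equal to $v$ on $\partial U$, such that, with $\lambda=\mu\theta$:*

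*(i) Outside $W^+$, the field is $A$ and $\|u-v\|\le\eta$. Everywhere, $\|u-v\|\le\gamma+\omega_v(2r)$.*

*(ii) The balls $\bar B(x_i,2R\lambda)$ around the poles are disjoint and lie in $W^+$. In a frame $(x_i,\lambda,\ell_i,\theta N_\kappa(b_i))$, on $\bar B_{2R}$, the field reads $A_0$, while $u$ vanishes at the origin and is within $\eta$ of $H$.*

*(iii) For each pole there are $v_0\in\mathcal V$ and $(p,(a,b))\in\mathcal K(v_0)$ such that $\Phi_u(x_i)$, $b_i$ and $D\ell_i$ are within $\gamma$ of $\Phi_{v_0}(p)$, $b/\|b\|$ and $-ba^T/\|b\|^2$, respectively.*

**Proof** We fix $v_0\in\mathcal V$ and show that all small $\mu$ work for all $v$ near $v_0$. By compactness, this suffices.

*Step 1: moving the minimizers into paraboloids.* Take a neighborhood $\mathcal O$ of $\mathcal K(v_0)$ on which $\|b\|\ge\beta_0>0$. For small $d>0$, every map $v_1$ within $2d$ of $v_0$ has $\mathcal K(v_1)\subset\mathcal O$. Take $\zeta\in(0,1/2)$ so small that, for unit $\bar b$,

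$$b\cdot\bar b\ge(1-\zeta)\|b\|\quad\Longrightarrow\quad\kappa\|b-(b\cdot\bar b)\bar b\|\le b\cdot\bar b/4.\tag{5}$$

Choose finitely many distinct points $p_k\in\operatorname{int}W$ and unit vectors $b_k$ so that, for every $p\in W$ and unit $b$, some $k$ satisfies

$$\|p_k-p\|<r,\qquad\|\Phi_{v_0}(p_k)-\Phi_{v_0}(p)\|\le d\beta_0\zeta/4,\qquad b\cdot b_k\ge1-\zeta/4 .$$

Put

$$Q_k(x)=v_0(p_k)+(\Gamma\|x-p_k\|^2-d)\,b_k,\qquad\Gamma=2/(\beta_0t).$$

For small $t<r/3$, the balls $\bar B(p_k,2t)$ are disjoint and interior to $W$, and $\|Q_k-v_0+db_k\|\le d\beta_0\zeta/4$ on them. Blend each $Q_k$ into $v_0$ on $B(p_k,t)$, and call the result $v_1$.

Let $(p,c)\in\mathcal K(v_1)\subset\mathcal O$. Comparison with a suitable center gives

$$c\cdot\Phi_{v_1}(p)\le c\cdot\Phi_{v_0}(p)-d\|b\|(1-\zeta/2).$$

Hence $p\in B(p_k,2t)$ for some $k$, and $c\cdot\Phi_{Q_k}(p)\le c\cdot\Phi_{v_1}(p)$. It follows that $b\cdot b_k>(1-\zeta)\|b\|$. The quadratic $c\cdot\Phi_{Q_k}$ then has the unique minimizer

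$$x_c=p_k-a/(2\Gamma\,b\cdot b_k)\in\bar B(p_k,t/2).$$

Since $v_1=Q_k$ there, minimality forces $p=x_c$. In particular,

$$DQ_k(p)=-b_ka^T/(b\cdot b_k).\tag{6}$$

Let $P$ be the set of these points $p$, and fix a small $d'<t/4$. Choose an open neighborhood $\mathcal G$ of $\mathcal K(v_1)$ on which $b\cdot b_k>(1-\zeta)\|b\|$, and on which $p$ and $x_c$ are within $d'/2$ of a common point of $P$.

*Step 2: a lattice of poles.* Put $\sigma=\theta/(24\Gamma)$ and $s=\sigma/\sqrt n$. Every point is within $\sigma/2$ of the lattice $s\mathbb Z^n$. The poles $x_i$ will be the lattice points within $d'$ of $P$. For a pole in $B(p_k,t)$, we assign it the direction $b_k$ and define

$$\ell_i(x)=Q_k(x_i)+DQ_k(x_i)(x-x_i)-\Gamma\sigma^2b_k,\qquad H_i(x)=\ell_i(x)+\lambda\theta N_\kappa(b_k)H\Big(\frac{x-x_i}\lambda\Big).$$

Let $s'\le s/10$ be a fixed small multiple of $s$, and let $\mu$ be so small that $\lambda\le s'$. On $B(x_i,2s')$ we have

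$$\|H_i-Q_k+\Gamma\sigma^2b_k\|\le4\Gamma s'^2+O(\theta\kappa s')\le\Gamma\sigma^2/8,\tag{7}$$

where the last inequality determines $s'/s$, independently of $\theta$.

Given $v$ near $v_0$, blend the same $Q_k$ into it. Then blend $H_i$ into the result on $B(x_i,s')$. At every other lattice point within $2s'$ of $W$, blend in the constant given by the current value at that point, again on a ball of radius $s'$. Call the outcome $v_2$. It is uniformly close to $v_1$ when $\theta$ and $v-v_0$ are small.

Blend $A_0((x-x_i)/\lambda)$ into $A$ on each $B(x_i,s')$. Let $W'$ be the union of $W$ and the closed balls of radius $2s'$ around the lattice points just used, minus the open balls of radius $s'$ around them. Then $v_2$ satisfies (2) off $W'$ and the poles. Moreover, $W'$ has distance at least $s'$ from the lattice.

*Step 3: descent along free segments.* We claim that, for small $\mu$, every $p\in W'$ and $c\in\mathbb S$ admit a point $z\in B(p,r)$ with

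$$c\cdot\Phi_{v_2}(z)<c\cdot\Phi_{v_2}(p),\qquad\operatorname{dist}([p,z],s\mathbb Z^n)>2R\lambda.\tag{8}$$

First let $(p,c)\in(W\times\mathbb S)\setminus\mathcal G$. There is an open set of steps, shorter than $r$, that decrease $c\cdot\Phi_{v_1}$. It contains steps $w,w'$ parallel to two members of a basis of $\mathbb Z^n$. Indeed, take $w$ parallel to a primitive vector $f$, extend $f$ to a basis $f,f',\dots$, and take $w'$ parallel to $kf+f'$ with $k$ large.

By compactness, finitely many such pairs serve all these $(p,c)$, with a uniform decrease. So they also serve for $v_2$, including at points of $W'\setminus W$, which are close to $\partial W$. The closed periodic sets $\mathbb Rw+\mathbb Z^n$ and $\mathbb Rw'+\mathbb Z^n$ meet only in $\mathbb Z^n$. Since $\operatorname{dist}(p,s\mathbb Z^n)\ge s'$, one of the lines $p+\mathbb Rw$, $p+\mathbb Rw'$ stays a fixed multiple of $s$ away from the lattice. This gives (8).

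Now let $(p,c)\in\mathcal G$. Rescale $c$ so that $b\cdot b_k=1$, whence $\|b\|\le2$. Measure heights from $c\cdot\Phi_{Q_k}(x_c)$, in units of $\Gamma$. Then $Q_k$ has height $\|x-x_c\|^2$. By (7), the height of $H_i$ differs from $\|x-x_c\|^2-\sigma^2$ by at most $\sigma^2/4$. Put $D=\|p-x_c\|$. There are three cases.

(a) $D\ge2\sigma$. Move from $p$ toward $x_c$ by $2\sigma$, and let $x_j$ be a nearest pole. On $B(x_j,s')$ the height is at most $(D-1.4\sigma)^2-\frac34\sigma^2$. This is less than $D^2-\frac54\sigma^2$, which is at most the height of $p$.

(b) $D<2\sigma$ and $p$ has nonnegative height. Let $x_j$ be a pole nearest to $x_c$. On $B(x_j,s')$ the height is at most $(0.6\sigma)^2-\frac34\sigma^2<0$.

(c) $D<2\sigma$ and $p$ has negative height. Then $s'\le\|p-x_j\|\le2s'$ for a pole $x_j$, and $c\cdot\Phi_{v_2}(p)\ge c\cdot\Phi_{H_j}(p)$. We have $\|a+D\ell_j^Tb\|=2\Gamma\|x_j-x_c\|\le6\Gamma\sigma=\theta/4$. Together with (5), this gives

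$$\tfrac12\lambda\theta\,\varphi\Big(\frac{\|x-x_j\|}\lambda\Big)\le c\cdot\big(\Phi_{H_j}(x)-\Phi_{H_j}(x_j)\big)\le\tfrac32\lambda\theta\,\varphi\Big(\frac{\|x-x_j\|}\lambda\Big).$$

For small $\mu$, we have $3\varphi(s'/(4\lambda))<\varphi(s'/\lambda)$. So every point of $B(x_j,s'/4)$ is lower than $p$.

In each case, $B(p,3\sigma)$ contains a ball of radius $s'/4$ consisting of lower points. Only boundedly many lattice points lie in $B(p,4\sigma)$, and all are at distance at least $s'$ from $p$. Hence the points $z\in B(p,3\sigma)$ that violate the second condition in (8) fill a volume $O((R\lambda)^{n-1}s)$. For small $\mu$, they do not cover that ball. The claim follows.

*Step 4: conclusion.* By (8) and compactness, finitely many open sets cover $W'$, each with a finite set of targets that gives (8) for all $c\in\mathbb S$, with a uniform decrease. Apply Lemma 1 to $v_2$ with high accuracy. Each added pole $p$ then has $\Phi_u(p)$ in the interior of the convex hull of the images of its targets. Remove these poles by Lemma 3, taking $O_p\subset B(p,r)$ disjoint from the balls $\bar B(x_i,2R\lambda)$.

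The final solution is as close to $v_2$ as we wish outside $\bigcup V_p$. This gives (ii) and the first part of (i). Inside $V_p$, its values lie in the convex hull of its values on $\partial V_p$, which gives the second part of (i). Finally, (iii) follows from (6) and $\mathcal K(v_1)\subset\mathcal O$, if $\mathcal O,d,\zeta$ and then $d'$ were taken small enough. $\square$

**The blocks.** We now specify Construction 1. Fix $\alpha\in(0,1)$, and put $\kappa=8/\beta^2$ and $C_1=\max_{\bar B_5}\|H\|+3\delta$. Choose $R\ge10$ with $\varphi(R)\ge8\kappa C_1$.

Let $\mathcal V$ consist of the restrictions to $\bar B_R$ of the continuous maps $v$ on $B_{2R}$ that satisfy (2) with $A_0$ off the origin, $v(0)=0$ and $\|v-H\|\le\delta$. This set is compact, by interior estimates and the barrier. Let $r=2$, and let $W\subset\bar B_{1/2}$ be a ball about the origin on which $\|\Phi_H\|\le\delta$. By (1) with $t=1$, every pair in $\mathcal K(v)$, $v\in\mathcal V$, has $b\cdot e_1>\beta$.

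Smooth $A_0$ inside $W$, and apply Proposition 1 on $B_R$ with $\gamma=\min\{\delta/2,\beta/4\}$. Since $\alpha<1$, we can fix $\theta\le\mu$ so small that $\lambda=\mu\theta$ satisfies

$$q:=\theta\kappa\le\min\{1/2,\lambda^\alpha\},\qquad\lambda(3+1/\beta)\le1/6.\tag{9}$$

By (iii) and (3), every pole that the proposition produces satisfies

$$\|\Phi_u(x_i)\|\le\tfrac52\delta,\qquad\|D\ell_i\|\le1+1/\beta,\qquad N_\kappa(b_i)^Tb\in\mathcal B\Rightarrow b\in\mathcal B.\tag{10}$$

For Step 0, extend $y$ to a continuous map with compact support and $\max\|y\|>1$. Apply Proposition 1 to this single map, with $A=I$, the same $R$, accuracy $\delta/2$, and large balls $W$ and $U$ such that $W$ contains $X$ and the support. Denote the other parameters of this application by $r_0,\gamma_0,\kappa_0,\theta_0,\lambda_0$; they are chosen in the proof of Theorem 1. The result is $G_0$.

Put $\eta=\delta\lambda\theta/(28\kappa_0\kappa)$, and choose a finite $\eta$-net of $\mathcal V$. The *block* of an element $v$ of the net consists of the field and the solution $u_v$ given by Proposition 1 with accuracy $\eta$. In Step 1 we insert, in the frame of each pole, a block whose $v$ is within $\eta$ of $G_j$. All $G_j$ vanish on $\partial U$.

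The poles of $G_i$ are called *nodes of level $i$*, and the poles of the block inserted at a node are its children. Composing frames, a node $\nu$ of level $i$ has a frame

$$(x_\nu,\ \lambda_0\lambda^i,\ \ell_\nu,\ \theta_0\theta^iN_\nu),$$

where $N_\nu$ is the product of the matrices $N$ along its ancestry. We write $u^\nu$ for $u$ read in this frame, and $B^\nu_t=B(x_\nu,t\lambda_0\lambda^i)$. The closed balls $\bar B^\nu_{2R}$ of one level are disjoint, and those of the children of $\nu$ lie in $B_5^\nu$.

By (9) and (10), the passage from a child's graph coordinates to its parent's contracts distances by a factor of at most $1/6$. Induction on the depth therefore gives

$$\|\Phi_{G_j^\nu}\|\le3\delta\quad\text{at all poles of }G_j\text{ in }B^\nu_5,\qquad j\ge i.\tag{11}$$

Step 2 changes the solution everywhere, so we must check that these changes do not spoil the construction.

**Lemma 4** *For every $j\ge0$, Step 1 can be performed, and:*

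*(a) $\|G_j^\nu-H\|\le\delta/2$ on $\bar B_{2R}$ for nodes $\nu$ of level $j$;*

*(b) $\|G_{j+1}^\nu-G_j^\nu\|\le2^{i-j}\delta/4$ on $\bar B_{2R}\setminus B_5$ for nodes $\nu$ of level $i\le j$.*

**Proof** Assume (a) up to $j$ and (b) before $j$. For nodes of level $j$ we have $G_j^\nu\in\mathcal V$, so a block can be selected. For all nodes of level at most $j$, summation, (11) and the maximum principle give

$$\|G_j^\nu-H\|\le\delta\ \text{ on }\bar B_{2R}\setminus B_5,\qquad\|G_j^\nu\|\le C_1\ \text{ on }\bar B_5.\tag{12}$$

Consequently, $(e_1\cdot G_j^\nu+C_1)/\varphi(R)$ is a nonnegative solution on $\bar B_R$. It is at least one on $\partial B_R$ and at most $1/(4\kappa)$ on $\bar B_5$. The same holds with a selected $u_v$ in place of $G_j^\nu$. These are our comparison functions.

Let $\Omega$ be $\bar U$ minus the balls $B_5^\nu$ of level $j$. The map

$$\Delta=\frac{G_{j+1}-G_j}{\lambda_0\theta_0(\lambda\theta)^j}$$

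solves (2) in the interior of $\Omega$. Put $E_{-1}=\max_\Omega\|\Delta\|$. For $0\le i\le j$, let $E_i$ be the largest value of $\|N_\nu^{-1}\Delta\|$ on $\Omega\cap\bar B^\nu_5$, over all nodes of level $i$. For such a node, $\|N_\nu^{-1}\Delta\|\le E_{i-1}$ on $\bar B_{2R}^\nu\setminus B^\nu_5$.

At a node of level $j$, the map $G_{j+1}^\nu-u_v$ is a solution for the block and vanishes at its poles. Hence

$$\|G_{j+1}^\nu-u_v\|\le\frac{E_{j-1}+\eta}{4\kappa}\ \text{ on }\bar B_5,\qquad\text{so that}\qquad E_j\le3\eta+\frac{E_{j-1}}{4\kappa}.\tag{13}$$

Apply the same comparison to $N_\nu(G^\nu_{j+1}-u_v)$, and then the maximum principle in $\Omega$. This gives $E_{-1}\le E_{-1}/4+3\kappa_0\kappa^j\eta$. At a node of level $i<j$, comparison in $\Omega\cap B_R^\nu$ gives

$$E_i\le\kappa^{j-i}E_j+\frac{E_{i-1}}{4\kappa}.$$

Thus $E=\max_{-1\le i\le j}\kappa^{i-j}E_i$ satisfies $E\le\max\{4\kappa_0\eta,\ 3\eta+E/2\}$, whence $E\le6\kappa_0\eta$.

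The difference in (b) is at most $(\lambda\theta)^{j-i}E_{i-1}\le6\kappa_0\kappa\eta\,2^{i-j}$, which proves (b). In the frame of a child, the first error in (13) is at most $7\kappa_0\kappa\eta/(\lambda\theta)=\delta/4$. With Proposition 1(ii), this proves (a) for $j+1$. $\square$

We can now prove the main result.

**Theorem 1** *Let $n\ge3$, let $X\subset\mathbb R^n$ be compact and let $y:X\to\mathbb R^m$ be continuous. For every $\alpha\in(0,1)$ and $\varepsilon\in(0,1)$, there is an $\varepsilon$-faithful map $G$ of class $C^{1,\alpha}$ on a neighborhood of $X$.*

**Proof** *Convergence.* By (12) and the maximum principle, $\|G_{j+1}-G_j\|\le2C_1\theta_0\kappa_02^{-j}$. So $G_j$ converges uniformly to a map $G$. All $G_j$, and hence $G$, are within

$$\gamma_0+\omega_y(2r_0)+4C_1\theta_0\kappa_0$$

of $y$. We fix $r_0$ with $\omega_y(2r_0)\le\varepsilon/2$. The total is then at most $\varepsilon$ if $\gamma_0$ and $\theta_0\kappa_0$ are small.

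In particular, no $G_j$ vanishes identically, so every level has nodes. Let $\Sigma$ be the set of points that lie in a ball $\bar B_5^\nu$ of every level. It is compact and nonempty, and $U\setminus\Sigma$ is connected and dense in $U$. Off $\Sigma$, the fields locally stop changing, so $G$ is smooth there and satisfies (2) with smooth coefficients. The bounds (12) hold for $G$ at every node.

*Regularity.* Call $\bar B^\nu_6$ minus the balls $B_6^{\nu'}$ of its children the *cell* of $\nu$. Near this cell, the field read in the frame of $\nu$ is that of one of finitely many blocks, and $G^\nu$ is bounded. Interior estimates give, on cells of level $i$,

$$\|DG-D\ell_\nu\|\le Cq^i,\qquad\|D^2G\|\le C(q/\lambda)^i,\tag{14}$$

with $C$ independent of $\nu$. By (10), a child $\nu'$ satisfies

$$\|D\ell_{\nu'}-D\ell_\nu\|\le(1+1/\beta)\,\theta_0\kappa_0\,q^i.\tag{15}$$

Also, $\|G-\ell_\nu\|\le C(\lambda q)^i$ on $B_6^\nu$. Hence $G$ is differentiable at each $z\in\Sigma$, and $DG(z)$ is the limit of $D\ell_\nu$ along the nodes whose balls contain $z$. By (15), the first bound in (14) then holds on all of $\bar B_6^\nu$, with a larger $C$.

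Let $\lambda_0\lambda^{i+1}<\|x-x'\|\le\lambda_0\lambda^i$, with $x,x'$ in a fixed closed ball inside $U$. If $[x,x']$ meets a ball $B_6^{\nu'}$ of level $i+1$, then it lies in the ball $\bar B_6^\nu$ of the parent. Otherwise, $\|D^2G\|\le C(q/\lambda)^i$ along it, because $q\ge\lambda$. In both cases $\|DG(x)-DG(x')\|\le2Cq^i$. Since $q\le\lambda^\alpha$, we conclude that $G\in C^{1,\alpha}$.

*Local minimizers.* Suppose that $z\in\Sigma$ locally minimizes $c\cdot\Phi_G$, with $c\in\mathbb S$. In the frame of any node whose ball contains $z$, the graph point over $z$ has norm at most $3\delta$, by (11). For deep nodes, no point of $\partial B_5^\nu$ is lower than $z$. Then (12) and (1), with $t=5$, force $N_\nu^Tb\in\mathcal B$.

By (10), this inclusion passes to the ancestor $\nu_0$ of level zero. Let $\bar b$ be the direction of its frame. From (3), (15) and stationarity,

$$\big\|b/\|b\|-\bar b\big\|\le\frac2{\beta\kappa_0},\qquad\|DG(z)-D\ell_{\nu_0}\|\le2(1+1/\beta)\theta_0\kappa_0,\qquad a=-DG(z)^Tb.$$

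Moreover, $\|z-x_{\nu_0}\|\le5\lambda_0\le5\theta_0$. Let $(p,\bar c)\in\mathcal K(y)$ be the pair given by Proposition 1(iii) for $\nu_0$. The $b$-components are bounded away from zero on $\mathcal K(y)$. We may thus choose $\gamma_0$ small, $\kappa_0$ large and then $\theta_0$ small, so that these estimates always imply $\|z-p\|<\varepsilon$ and $\|c-\bar c\|<\varepsilon$. If $B(z,\varepsilon)\subset X$, then $p$ is a local minimizer of $\bar c\cdot\Phi_y$ interior to $X$.

Finally, suppose that $c\cdot\Phi_G$ has a local minimizer in $U\setminus\Sigma$. By the strong maximum principle and unique continuation, it is constant on $U\setminus\Sigma$, hence on $U$. A point of $\Sigma$ then minimizes for both $c$ and $-c$. This gives $\pm N_\nu^Tb\in\mathcal B$, which is impossible. $\square$

The consequence for bilevel optimization is a counterpart of [11, Theorem 3] in which the neighborhoods of optimality may shrink arbitrarily.

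**Theorem 2** *Let $n\ge3$, let $y$ be continuous on the compact set $X$, and let $\alpha\in(0,1)$. There are maps $G^k\in C^{1,\alpha}$, converging uniformly to $y$, with the following properties. Suppose that, for a linear objective $c\ne0$, local solutions of $(P_{G^k})$ have a limit point $(x^*,y^*)$ with $x^*\in\operatorname{int}X$.*

*(a) The point $(x^*,y^*)$ is a limit of local solutions of (P-bilevel) for objectives that converge to $c$.*

*(b) If $X$ and $y$ are semialgebraic, and $c$ lies outside a null set depending only on them, then $(x^*,y^*)$ is a local solution of (P-bilevel).*

**Proof** Let $G^k$ be $2^{-k}$-faithful. Then (a) follows from Definition 1.

For (b), let $\mathcal N$ be the semialgebraic set of pairs $(x,c)\in\operatorname{int}X\times\mathbb R^{n+m}$ such that $x$ locally minimizes $c\cdot\Phi_y$. Stratify the graph of $y$ into finitely many smooth semialgebraic manifolds. For $(x,c)\in\mathcal N$, the vector $c$ is normal to the stratum through $\Phi_y(x)$. Therefore $\dim\mathcal N\le n+m$.

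The frontier of a nonempty semialgebraic set has smaller dimension than the set [5, Sect. 2.8]. So $\overline{\mathcal N}\setminus\mathcal N$ projects onto a null set of objectives. By (a), $(x^*,c)\in\overline{\mathcal N}$, and (b) follows. $\square$

## 4 Examples

We examine three restrictions: the common radius in [11], the bound $\alpha<1$, and the exclusion of the boundary of $X$. In all three examples the follower minimizes a strongly convex quadratic over a box.

### 4.1 The penalized reformulation

Let $X=[-1,1]^n$, and let the follower minimize

$$f=\tfrac12\sum_{i=1}^n\big[(y_{i1}-x_i)^2+(y_{i2}-x_i-y_{i3})^2+(y_{i3}+1)^2\big]$$

over $[0,2]^{3n}$. The response is $y_{i1}=y_{i2}=(x_i)_+$, $y_{i3}=0$. Along it, the objective $F=\sum_i[x_i+2(y_{i2}-y_{i1})]$ equals $\sum_ix_i$. So the bilevel problem has no interior local solution.

The reformulation of [11] imposes $\nabla_y\Theta=0$, where

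$$\Theta=\vartheta^2(f-\rho)+P,\qquad\vartheta=(1-P/\tau^2)_+,$$

and $P$ is here the squared distance to the box. Its feasible set is compact and has points over every $x\in X$ [11, Lemma 2 and proof of Lemma 5].

Fix a large $\rho$ and let $\tau\to0$. At a feasible point $\vartheta>0$, since $\nabla P$ vanishes only where $P=0$. Hence

$$\nabla_yf+\vartheta^{-2}\big[1+2\vartheta(\rho-f)/\tau^2\big]\nabla P=0.$$

It follows that $P=O(\tau^4)$ and $\vartheta\to1$. Put $s=\tau^2/(4\rho-2n)$. Uniformly for $x\in[0,2s]^n$, we get $y\to0$, and then

$$y_{i1}=x_i,\qquad y_{i3}=-s+o(s),\qquad y_{i2}=(x_i-s)_++o(s).$$

Thus $F=\sum_i(|x_i-s|-s)+o(s)$ over this cube, and its minimum there is attained over an interior point. These local solutions converge to the origin, which is not a local solution of the bilevel problem. The same argument applies to all linear objectives near $F$. So neither conclusion of Theorem 2 holds for this reformulation.

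### 4.2 Lipschitz continuous derivatives

The following proof is Kuiper's dimension count [14], combined with the measure argument of Jensen's lemma [13].

**Theorem 3** *Let $X=\bar B_1$ and $m=n(n+1)/2+1$. Let $d_1,\dots,d_m$ be pairwise nonparallel unit vectors spanning $\mathbb R^n$, and let $y(x)$ be the projection of $(d_k\cdot x)_k$ onto $[0,2]^m$. For small $\varepsilon$, no map of class $C^{1,1}$ is $\varepsilon$-faithful.*

**Proof** We have $y_k=(d_k\cdot x)_+$, so the components of $\Phi_y$ are linearly independent, and some $c^0$ has $c^0\cdot\Phi_y=\sum_k|d_k\cdot x|$.

The hyperplanes $d_k^\perp$ form a fan of pointed cones. If $c\cdot\Phi_y$ has an interior local minimizer, then either $c\cdot\Phi_y\ge0$ everywhere, or it vanishes on a ray of the fan. So $c$ lies in the closed cone $\mathcal C$ formed by $\mathcal C_0=\{c:c\cdot\Phi_y\ge0\}$ and finitely many hyperplanes that miss $c^0$.

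Suppose that $G^j\in C^{1,1}$ is $\varepsilon_j$-faithful, with $\varepsilon_j\to0$. Put $u=c^0\cdot\Phi_{G^j}-\varepsilon_j\|x\|^2$. For large $j$ and $\|a\|\le\varepsilon_j$, the minimizers of $u+a\cdot x$ on $\bar B_{1/2}$ are interior. The Lipschitz map $\nabla u$ sends the set of these minimizers onto a ball, so this set has positive measure. It therefore contains a point $x_j$ where $DG^j$ is differentiable.

For some $c^j\to c^0$, the function $c^j\cdot\Phi_{G^j}$ then has zero gradient and positive definite Hessian at $x_j$. Since $n+m>n+n(n+1)/2$, there is $w^j\in\mathbb S$ such that $w^j\cdot\Phi_{G^j}$ has zero gradient and zero Hessian at $x_j$. Thus $x_j$ is a local minimizer for $c^j+tw^j$, for every real $t$.

Let $w$ be a limit point of the $w^j$. By faithfulness, the line $c^0+\mathbb Rw$ lies in $\mathcal C$. It meets each of the hyperplanes at most once, so it lies in $\mathcal C_0$. Then $w\cdot\Phi_y\equiv0$, contradicting linear independence. $\square$

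### 4.3 Boundary points

Let $X=[0,1]^n$ and $y=(x_1-x_2)_+$. Let $G^j$ be any $C^1$ functions, and let $w$ be a limit point of the normalized vectors $w^j\propto(-\nabla G^j(0),1)$. Put $c^0=(1,\dots,1,0)$. The origin locally minimizes $(c^0+tw^j)\cdot\Phi_{G^j}$ on $X$, for every real $t$.

Objectives with a local solution of (P-bilevel) near the origin again lie in $\mathcal C_0$ or in finitely many hyperplanes that miss $c^0$. The last paragraph of the previous proof applies unchanged. Hence the conclusion of Theorem 1 cannot be extended to all boundary points.

### 4.4 Discussion

Theorems 1 and 3 together identify the threshold. For $n\ge3$, faithful reformulations of class $C^{1,\alpha}$ exist for all continuous responses, at every tolerance, exactly when $\alpha<1$. The proof of Theorem 3 shows where the two cases part. A Lipschitz gradient forces the minimizers of the tilted objectives to fill a set of positive measure, and so to meet points of twice differentiability. A Hölder gradient imposes no such requirement.

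## 5 Final remarks

For linear objectives and interior solutions with $n\ge3$, the common radius in [11] and the nondifferentiability of that reformulation are features of the particular penalty. Both can be removed together, in the sense of Theorem 2.

The maps obtained here are built from the response, and we give no bound on their Hölder norms as the tolerance decreases. Unlike the reformulation of [11], they are not explicit in the problem data. We do not know whether Theorem 1 holds for $n=2$, or whether a similar statement holds for all twice differentiable upper objectives at once.
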